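# Adaptive Kalman Filters with Random Initial Values: the Possible Rates of the Mean Square Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an observable linear system with constant coefficients, noise of level $\varepsilon$ in both equations, an unknown finite-dimensional parameter and a non-degenerate Gaussian initial value. We study the local minimax mean square error of approximating the Kalman–Bucy filter at a generic value of the parameter. If the drift matrix has simple eigenvalues, this error at a fixed time is of order $1$, $\varepsilon$, $\varepsilon^2\ln(1/\varepsilon)$ or at most $\varepsilon^2$, and an explicit rank criterion decides between the four cases. In the last case the exact constant is found under an identifiability condition. The same ranks determine the exponent with which the error can grow in time. For analytic families with arbitrary eigenvalues, the error plus $\varepsilon^2$ is $\varepsilon^{\rho+o(1)}$, and the exponents $\rho$ that occur are exactly the rational numbers in $[0,2]$.

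## 1 Introduction

Let the observed process $X$ and the hidden process $Y$, with $Y_t\in\mathbb R^n$, satisfy

$$dX_t=F(\vartheta)Y_t\,dt+\varepsilon\,dW_t,\qquad X_0=0,\tag{1}$$

$$dY_t=A(\vartheta)Y_t\,dt+\varepsilon B(\vartheta)\,dV_t,\qquad Y_0\sim\mathcal N(0,D).\tag{2}$$

Here $W,V$ are standard vector Wiener processes, $Y_0,V,W$ are independent, and $\vartheta$ belongs to an open set $\Theta\subset\mathbb R^d$. Write $X^t=(X_s,s\le t)$. For known $\vartheta$, the conditional expectation $m(\vartheta,t)=\mathbf E_\vartheta(Y_t|X^t)$ is computed from the Kalman–Bucy equations [6]

$$dm=Am\,dt+\gamma F^\top[dX_t-Fm\,dt],\qquad \gamma'=A\gamma+\gamma A^\top-\gamma F^\top F\gamma+BB^\top,\tag{3}$$

started at $m=0$, $\gamma=\varepsilon^{-2}D$. An adaptive filter $\bar m$ is a function of $X^t$ that does not use $\vartheta$. The smallest error available near a point $\vartheta_0$ is

$$R_\nu(\varepsilon,t)=\inf_{\bar m}\ \sup_{|\vartheta-\vartheta_0|\le\nu}\mathbf E_\vartheta|\bar m-m(\vartheta,t)|^2 .$$

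For a scalar system with a known non-zero initial value, Kutoyants and Zhou [10] proved a lower bound of order $\varepsilon^2$ for this risk. Large sample versions are in [8], [9]. Online learning of the filter, for non-explosive or stabilized systems with noise of fixed size, is studied in [15], [18].

Our starting point is the work of Kutoyants [7], which treats the scalar system (1), (2) with $A=\vartheta>0$. There the normalized estimator of $\vartheta$ has a Cauchy limit, since $Y_0$ appears in a denominator. In the filter $Y_0$ cancels, and the error divided by $\varepsilon$ is asymptotically Gaussian. The discussion in [7] leaves open a mean square lower bound with the same cancellation, and it proposes an extension to multidimensional systems.

It is known that exceptional initial values destroy the identifiability of a linear equation and that nearby values make estimation unstable; see [14], [13] and, for more general equations, [2]. Small amplitudes play a similar role in the identification of explosive systems [4]. These works concern the parameter. We know of no published description of the resulting orders of $R_\nu$.

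In this work we determine how far the rate of [7] extends in mean square. All systems are observable and smooth in $\vartheta$, and $D>0$.

- For simple eigenvalues and under a generic constant rank condition, Theorem 1 gives upper and lower bounds for $R_\nu$, jointly in $\varepsilon$ and $t$. Let $k$ be the least number of modes whose absence from the observations leaves the eigenvector of another mode undetermined. At a fixed time, $R_\nu=O(\varepsilon^2)$ if and only if $k\ge3$. For $k=0,1,2$ the orders are $1$, $\varepsilon$ and $\varepsilon^2\ln(1/\varepsilon)$.
- If in addition $k\ge3$ and the parameter is identifiable to first order, Theorem 2 gives the exact constant. This includes the bound expected in [7].
- For analytic families with arbitrary eigenvalues, $R_\nu+\varepsilon^2=\varepsilon^{\rho+o(1)}$ at a fixed time and a generic $\vartheta_0$, with $\rho$ rational (Theorem 3). Every rational $\rho\in[0,2]$ occurs (Theorem 4 and Example 1).

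The rate is lost already when one hidden input with known dynamics is added to the model of [7]. The error can still be made $O(\varepsilon)$ in probability, but its minimax mean square is of order $\varepsilon$.

## 2 Model of observations

The following conditions are assumed throughout, and $0<\varepsilon\le1/2$.

**Conditions $\mathscr A$.** *The matrices $A,B,F$ are infinitely differentiable on $\Theta$, the pair $(A(\vartheta),F(\vartheta))$ is observable for every $\vartheta$, and $D$ is positive definite.*

Let $\mathbb K\subset\Theta$ be a closed ball, let $\tau>0$ and $t\ge\tau$. Positive constants $c,C$ may depend on the system, $\mathbb K$ and $\tau$, but not on $\varepsilon$, $t$ or $\vartheta\in\mathbb K$. When $t$ is fixed we take $\tau=t$.

Denote by $\|\cdot\|$ the norm of $L_2[0,\tau]$ and put

$$x_u(\vartheta,y)=\int_0^uF(\vartheta)e^{A(\vartheta)r}y\,dr,\qquad 0\le u\le\tau .$$

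Observability gives $\|x(\vartheta,y)\|\ge c|y|$. We have

$$X_{s+u}-X_s=x_u(\vartheta,Y_s)+\varepsilon\xi^s_u,$$

where $\xi^s$ is a Gaussian process determined by $V,W$, whose law does not depend on $s$ or $\varepsilon$. The variable $\eta=1+\|\xi^0\|+\|\xi^{t-\tau}\|$ is independent of $Y_0$, and $\mathbf P_\vartheta(\eta>u)\le Ce^{-cu^2}$.

We use a minimum distance estimator (MDE) based on the first and the last interval of length $\tau$. Let $(\check\vartheta,\check y_0,\check y_{t-\tau})$ be a measurable minimizer, over $\theta\in\mathbb K$ and $y_s\in\mathbb R^n$, of

$$\sum_{s\in\{0,t-\tau\}}\|X_{s+\cdot}-X_s-x(\theta,y_s)\| .$$

Comparison with the true values shows that

$$\|x(\check\vartheta,\check y_s)-x(\vartheta,Y_s)\|\le2\varepsilon\eta,\qquad s\in\{0,t-\tau\}.\tag{4}$$

The corresponding adaptive filter is $\check m=e^{A(\check\vartheta)\tau}\check y_{t-\tau}$.

The vector $\varepsilon^{-1}(Y_t-e^{A\tau}Y_{t-\tau})$ is centred Gaussian with bounded covariance. Hence the same construction with $\vartheta$ known gives $\mathbf E_\vartheta|m(\vartheta,t)-Y_t|^2\le C\varepsilon^2$. By orthogonality, every filter satisfies

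$$\mathbf E_\vartheta|\bar m-m(\vartheta,t)|^2\le\mathbf E_\vartheta|\bar m-Y_t|^2\le\mathbf E_\vartheta|\bar m-m(\vartheta,t)|^2+C\varepsilon^2.\tag{5}$$

### 2.1 Simple eigenvalues

In this subsection $\mathbb K=\{|\vartheta-\vartheta_0|\le\nu\}$ with $\nu$ small.

**Condition $\mathscr B_1$.** *The eigenvalues of $A(\vartheta_0)$ are distinct.*

Near $\vartheta_0$ the eigenvalues $\lambda_i(\vartheta)$ and eigenvectors $v_i(\vartheta)$, $i=1,\dots,n$, can then be chosen smooth. By observability $c_i=Fv_i\ne0$. We normalize $v_i$ so that one fixed coordinate of $c_i$ equals 1, using the same coordinate for conjugate eigenvalues. The part of the $i$-th mode that is visible in the observations is

$$g_i(\vartheta)=(\lambda_i(\vartheta),c_i(\vartheta)).$$

All sets $S\subset\{1,\dots,n\}$ below are closed under conjugation of the eigenvalues. They may be empty, and a conjugate pair counts as two elements. Put $g^S=(g_i,\ i\notin S)$. Complex-valued maps are regarded as real ones, and the rank of a map is the rank of its Jacobian.

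**Condition $\mathscr B_2$.** *For all $S$ and $j\notin S$, the maps $g^S$ and $(g^S,v_j)$ have constant ranks near $\vartheta_0$.*

Ranks are lower semicontinuous, so $\mathscr B_2$ holds on an open dense subset of the set where $\mathscr B_1$ holds.

We call a pair $(S,j)$ with $j\notin S$ a **cut** if

$$\operatorname{rank}(g^S,v_j)>\operatorname{rank}g^S .$$

Thus the visible parts of the modes outside $S$ do not determine $v_j$. Let $k$ be the least value of $|S|$ over all cuts, with $k=\infty$ if there are none.

#### 2.1.1 Parameter estimators

The first part of the next lemma is a form of the familiar fact that an exponent is recovered with an error inversely proportional to its amplitude; cf. [1].

**Lemma 1.** *Let $\mathscr B_1,\mathscr B_2$ hold and let $\nu$ be small. Take $\vartheta,\tilde\vartheta\in\mathbb K$, $y=\sum z_iv_i(\vartheta)$ and $\tilde y=\sum\tilde z_iv_i(\tilde\vartheta)$. Then*

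$$|z_i-\tilde z_i|+|z_i|\,|g_i(\vartheta)-g_i(\tilde\vartheta)|\le C\|x(\vartheta,y)-x(\tilde\vartheta,\tilde y)\|.\tag{6}$$

*If $j\notin S$ and $(S,j)$ is not a cut, then*

$$|v_j(\vartheta)-v_j(\tilde\vartheta)|\le C|g^S(\vartheta)-g^S(\tilde\vartheta)|.\tag{7}$$

*Proof.* The time derivative of $x(\vartheta,y)-x(\tilde\vartheta,\tilde y)$ is

$$\sum_i\Big[(z_ic_i-\tilde z_i\tilde c_i)\,e^{\tilde\lambda_iu}+z_ic_i(\lambda_i-\tilde\lambda_i)\,\frac{e^{\lambda_iu}-e^{\tilde\lambda_iu}}{\lambda_i-\tilde\lambda_i}\Big].$$

At $\vartheta=\tilde\vartheta=\vartheta_0$ the $2n$ scalar functions here become $e^{\lambda_iu}$ and $ue^{\lambda_iu}$. Their primitives are linearly independent, so the Gram matrix of the primitives is uniformly non-degenerate for small $\nu$. Hence the right side of (6) bounds $|z_ic_i-\tilde z_i\tilde c_i|$ and $|z_ic_i||\lambda_i-\tilde\lambda_i|$. The normalized coordinate of $c_i$ gives the bounds for $|z_i-\tilde z_i|$ and $|z_i||\lambda_i-\tilde\lambda_i|$. The bound for $|z_i||c_i-\tilde c_i|$ follows by the triangle inequality.

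By the constant rank theorem, there are local coordinates in which $g^S$ depends only on the first $\operatorname{rank}g^S$ variables and is an immersion in them. If $(S,j)$ is not a cut, then $v_j$ also depends only on these variables. This proves (7). ∎

Write $Y_s=\sum z_i(s)v_i(\vartheta)$. The amplitudes satisfy

$$dz_i=\lambda_iz_i\,ds+\varepsilon\beta_i(\vartheta)\,dV_s$$

with smooth row vectors $\beta_i$. Conjugate modes have conjugate amplitudes, so $z(s)$ lies in a real space of dimension $n$. The density of $z(0)$ in this space is at most $Ce^{-c|z|^2}$ and is bounded below on bounded sets, uniformly in $\vartheta\in\mathbb K$. Put

$$u_i=\frac{\varepsilon}{\max(|z_i(0)|,|z_i(t-\tau)|)},\qquad u_S=\min\big(1,\min_{i\in S}u_i\big),\qquad u_\emptyset=1 .$$

**Proposition 1.** *Under the conditions of Lemma 1,*

$$|\check m-e^{A(\vartheta)\tau}Y_{t-\tau}|\le C\eta\Big(\varepsilon+\sum_{\text{cuts }(S,j)}|z_j(t-\tau)|\,u_S\Big).\tag{8}$$

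*Proof.* By (4) and (6), the amplitudes are estimated within $C\varepsilon\eta$, and $|g_i(\check\vartheta)-g_i(\vartheta)|\le C\eta u_i$. So the left side of (8) is at most

$$C\varepsilon\eta+C\sum_j|z_j(t-\tau)|\,|v_j(\check\vartheta)-v_j(\vartheta)| .$$

Fix $j$ and write $|v_j(\check\vartheta)-v_j(\vartheta)|=K\eta w$, where the constant $K$ is large. In particular $w\le1$. Let $S=\{i:u_i\ge w\}$.

If $j\in S$, then $|z_j(t-\tau)|w\le\varepsilon$. If $(S,j)$ is a cut, we use $w\le u_S$. In the remaining case (7) gives $K\eta w\le C\eta\max_{i\notin S}u_i<C\eta w$, which is impossible for $K\ge C$. ∎

**Remark 1.** For fixed $t=\tau$ we have $u_S\le\varepsilon/\max_{i\in S}|z_i(0)|$, and $(z_i(0),i\in S)$ has real dimension $|S|$. Hence all moments of $\varepsilon^{-1}|\check m-Y_t|$ of positive order less than $k$ are bounded, uniformly in $\varepsilon$ and $\vartheta$. In particular, the error is $O(\varepsilon)$ in probability whenever $k\ge1$.

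#### 2.1.2 Minimax risk

Let $a_i=\operatorname{Re}\lambda_i(\vartheta_0)$ and $a_i^+=\max(a_i,0)$. Denote by $a(S)$ the sum of the two largest of the numbers $a_i^+$, $i\in S$, with missing terms replaced by zero. Put

$$\varphi_0=1,\qquad\varphi_1=\varepsilon,\qquad\varphi_2=\varepsilon^2\ln(1/\varepsilon),\qquad\varphi_l=\varepsilon^2\quad(l\ge3),$$

$$\Psi(\varepsilon,t)=\sum_{\text{cuts }(S,j)}\varphi_{|S|}\,e^{(2a_j-a(S))t}.$$

**Theorem 1.** *Let $\mathscr A,\mathscr B_1,\mathscr B_2$ hold and let $\tau,\delta>0$. For every sufficiently small $\nu$ there is $C$ such that, for all $\varepsilon\le1/2$ and $t\ge\tau$,*

$$C^{-1}e^{-\delta t}\,\Psi(\varepsilon,t)-C\varepsilon^2\le R_\nu(\varepsilon,t)\le Ce^{\delta t}\,\Psi(\varepsilon,t)+C\varepsilon^2 .$$

*The filter $\check m$ satisfies the upper bound.*

*Proof.* We may assume that $\delta<|a_i|/2$ for every non-zero $a_i$. Choose $\nu$ so small that $|\operatorname{Re}\lambda_i-a_i|\le\delta$ on $\mathbb K$. Write $P\lesssim Q$ if $P\le Ce^{C_n\delta t}Q$, where $C_n$ depends on $n$ only and $C$ may depend on $\delta$. Powers of $t$ are $\lesssim1$. Since $\delta$ is arbitrary, it suffices to prove the theorem with $C_n\delta$ in place of $\delta$.

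Introduce

$$b_i=\varepsilon e^{-a_i^+t},\qquad J_S=\int_0^1w\prod_{i\in S}\min(1,b_i/w)\,dw .$$

Let $b_{(1)}\le b_{(2)}\le\dots$ be the values $b_i$, $i\in S$. Splitting the integral at these points shows that, for $|S|=0$, $1$, $2$ and $|S|\ge3$ respectively, $J_S$ is of exact order

$$1,\qquad b_{(1)},\qquad b_{(1)}b_{(2)}\Big(1+\ln\frac1{b_{(2)}}\Big),\qquad b_{(1)}b_{(2)}\Big(1+\ln\frac{b_{(3)}}{b_{(2)}}\Big).$$

Consequently

$$c\,\varphi_{|S|}e^{-a(S)t}\le J_S\le C(1+t)\,\varphi_{|S|}e^{-a(S)t}.\tag{9}$$

*Upper bound.* We have $z_i(t-\tau)=e^{\lambda_i(t-\tau)}z_i(0)+\varepsilon N_i$, where $N_i$ is a Wiener integral with respect to $V$. Condition on $V,W$, which fixes $\eta$ and all $N_i$.

For $w<1$, the event $u_S>w$ confines each $z_i(0)$, $i\in S$, to an interval or a disc of radius $\lesssim b_i/w$. A disc corresponds to two elements of $S$. The bound on the density of $z(0)$ therefore gives

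$$\mathbf E_\vartheta\big[(1+|z_j(0)|^2)\mathbb 1_{\{u_S>w\}}\,\big|\,V,W\big]\lesssim\prod_{i\in S}\min(1,b_i/w).$$

Multiplying by $2w$ and integrating over $w$, we obtain

$$\mathbf E_\vartheta\big[(1+|z_j(0)|^2)u_S^2\,\big|\,V,W\big]\lesssim J_S .$$

Hence $\mathbf E_\vartheta\eta^2|e^{\lambda_j(t-\tau)}z_j(0)|^2u_S^2\lesssim e^{2a_jt}J_S$.

If $a_j\ge0$, then $\mathbf E_\vartheta\eta^2|N_j|^2\lesssim e^{2a_jt}$, so the same bound holds for $\varepsilon^2\mathbf E_\vartheta\eta^2|N_j|^2u_S^2$. If $a_j<0$, then $N_j$ has bounded moments and this term is at most $C\varepsilon^2$. The upper bound now follows from (8), (9) and (5).

*Lower bound.* We apply the van Trees inequality conditionally on the amplitudes and average afterwards. For the Cramér–Rao bound with random nuisance parameters, this order of operations goes back to Miller and Chang [12].

Fix a cut $(S,j)$. By the constant rank theorem there is a smooth curve $\vartheta(h)\in\mathbb K$, $|h|\le h_0$, with $\vartheta(0)=\vartheta_0$, along which $g^S$ is constant and $\partial_hv_j|_{h=0}\ne0$. Let $\pi(h)=h_0^{-1}\cos^2(\pi h/2h_0)$ be the prior density and $I_\pi<\infty$ its Fisher information. For small $h_0$ the vector $\bar v=\int\partial_hv_j\,\pi(h)\,dh$ is non-zero.

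We absorb the growing part of the state noise into the amplitudes. Put

$$\chi_i=\int_0^te^{-\lambda_ir}\beta_i\,dV_r,\qquad U_i(s)=-\int_s^te^{\lambda_i(s-r)}\beta_i\,dV_r\qquad\text{if }a_i>0,$$

$$\chi_i=0,\qquad U_i(s)=\int_0^se^{\lambda_i(s-r)}\beta_i\,dV_r\qquad\text{if }a_i\le0 .$$

After integration by parts, these are smooth functions of $h$ for each path of $V$. With $\zeta=z(0)+\varepsilon\chi$ we have

$$Y_s=\sum_i\big(e^{\lambda_is}\zeta_i+\varepsilon U_i(s)\big)v_i .\tag{10}$$

The second moments of $\chi$ and $\partial_h\chi$ are bounded, and those of $U_i(s)$ and $\partial_hU_i(s)$ are $\lesssim1$. By Markov's inequality there is an event $\mathcal E$, determined by $V$ and of probability at least $1/2$, on which

$$\sup_h|\chi|\le C,\qquad \int\!\!\int_0^t\Big|\partial_h\sum_ic_iU_i(s)\Big|^2ds\,\pi(h)\,dh\lesssim1 .$$

On $\mathcal E$, the conditional density of $\zeta$ given $(h,V)$ is at least $c$ on the set $\{\max_i|\zeta_i|\le1\}$. The loss is non-negative. So, at the cost of a constant factor, we may restrict to $\mathcal E$ and take $\zeta$ uniform on this set and independent of $(h,V)$.

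Given $(\zeta,V)$, we observe in white noise the signal $FY_s$, which by (10) is a known function of $h$. The Fisher information is $I(h)=\varepsilon^{-2}\int_0^t|\partial_h(FY_s)|^2ds$. The terms $c_ie^{\lambda_is}\zeta_i$ with $i\notin S$ do not depend on $h$. Therefore, on $\mathcal E$,

$$I_\pi+\int I(h)\pi(h)\,dh\lesssim1+\sum_{i\in S}|\zeta_i|^2/b_i^2 .\tag{11}$$

By the van Trees inequality [5], the conditional Bayes risk of any estimator of $Y_t$ is at least

$$\Big|\int\partial_hY_t\,\pi(h)\,dh\Big|^2\Big/\Big(I_\pi+\int I(h)\pi(h)\,dh\Big).$$

The vector in the numerator is affine in $\zeta$, and the coefficient of $\zeta_j$ is $e^{\lambda_jt}\bar v$. The variable $\zeta_j$ is uniform on $[-1,1]$ or on the unit disc, and it does not appear on the right side of (11). The average of the numerator over $\zeta_j$ is at least the variance of this vector, which is at least $ce^{2a_jt}$. Finally,

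$$\mathbf E\Big(1+\sum_{i\in S}\frac{|\zeta_i|^2}{b_i^2}\Big)^{-1}\ge\frac1{n+1}\,\mathbf E\min\Big(1,\min_{i\in S}\frac{b_i}{|\zeta_i|}\Big)^2=\frac{2J_S}{n+1}.$$

Thus $e^{2a_jt}J_S\lesssim\sup_{\mathbb K}\mathbf E_\vartheta|\bar m-Y_t|^2$ for every filter and every cut. It remains to use (9) and (5). ∎

Let $\kappa$ be the maximum of $2a_j-a(S)$ over all cuts, with $\kappa=-\infty$ if there are none.

**Corollary 1.** *Let $\mathscr A,\mathscr B_1,\mathscr B_2$ hold.*

*(i) For fixed $t$ and small $\nu$, as $\varepsilon\to0$,*

$$R_\nu\asymp1\ \ (k=0),\qquad R_\nu\asymp\varepsilon\ \ (k=1),\qquad R_\nu\asymp\varepsilon^2\ln\frac1\varepsilon\ \ (k=2),\qquad R_\nu=O(\varepsilon^2)\ \ (k\ge3).$$

*(ii) Fix $\varepsilon$. If $\kappa>0$, the lower and upper limits of $t^{-1}\ln R_\nu(\varepsilon,t)$ as $t\to\infty$ both tend to $\kappa$ as $\nu\to0$. If $\kappa<0$, then $\limsup_{t\to\infty}R_\nu(\varepsilon,t)\le C\varepsilon^2$ for small $\nu$.*

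**Example 1.** In the scalar model of [7], with $A=\vartheta$ and $F=f$, the eigenvector $v_1=1/f$ is constant. There are no cuts, which explains the cancellation found there. If instead $A$ is known and $F=\vartheta>0$, then $k=0$.

**Example 2.** Let $n=r+1$ and $FY=Y^1$, and let the drift of $Y$ be

$$\big(Y^2,\dots,Y^r,\ \vartheta Y^1+Y^{r+1},\ aY^{r+1}\big),$$

where $a$ is known and $\vartheta_0\notin\{0,a^r\}$. Thus $Y^{r+1}$ is a hidden input. Each of the $r$ eigenvalues solving $\lambda^r=\vartheta$ determines $\vartheta$. The remaining eigenvalue $a$ has eigenvector $(1,a,\dots,a^{r-1},a^r-\vartheta)$. So there is exactly one cut, and $k=r$.

For $r=2$ and $\vartheta_0<0$ this is a forced oscillator with unknown frequency, and $R_\nu\asymp\varepsilon^2\ln(1/\varepsilon)$.

For $r=1$ and $\vartheta_0>0$ it is the model of [7] with a hidden input. Here $R_\nu\asymp\varepsilon$ and $\kappa=2a-\vartheta_0$. If $\vartheta_0/2<a<\vartheta_0$, then by (8) the error of $\check m$ stays bounded in probability as $t\to\infty$. Nevertheless the minimax mean square error grows exponentially.

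#### 2.1.3 Efficient adaptive filter

Fix $t=\tau$ and introduce the identifiability condition.

**Condition $\mathscr B_3$.** *The map $(g_1,\dots,g_n)$ has rank $d$ at $\vartheta_0$.*

For $\omega=(\vartheta,y)$, let $\mu_s(\omega)$ be the solution of (3) started at $m=y$, $\gamma=0$. Then $\mu_t(\vartheta,Y_0)=\mathbf E_\vartheta(Y_t|X^t,Y_0)$. Integration by parts shows that $\mu_s$ is smooth in $\omega$, and affine and continuous in the path $X$.

Let $Z_s(\omega)$ and $H_s(\omega)$ be the Jacobians in $\omega$ of $\mu_s$ and $F\mu_s$. They are computed with $X$ held fixed and then evaluated at the noise-free path $X=x(\omega)$. Put

$$\mathrm I(\omega)=\int_0^tH_s^\top H_s\,ds .$$

This matrix is invertible when all amplitudes of $y$ are non-zero. Indeed, $X-\int_0^\cdot F\mu_s(\omega)\,ds$ vanishes at $X=x(\omega)$. Differentiating this identity in a direction $e$ shows that $\int_0^\cdot H_se\,ds$ is the image of $\partial_ex(\omega)$ under the identity minus a Volterra operator. This operator is injective, and $\partial_ex(\omega)\ne0$ for $e\ne0$ by (6) and $\mathscr B_3$.

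Let $Z^\circ$ and $\mathrm I^\circ$ be the blocks of $Z_t$ and $\mathrm I$ corresponding to $y$. They depend only on $\vartheta$. Define

$$Q(\omega)=\operatorname{tr}\big(Z_t\mathrm I^{-1}Z_t^\top\big),\qquad Q^\circ(\vartheta)=\operatorname{tr}\big(Z^\circ(\mathrm I^\circ)^{-1}Z^{\circ\top}\big).$$

Following the one-step construction of [7], [10], we put $m^\star=\Gamma(\check\omega,X)$, where $\check\omega=(\check\vartheta,\check y_0)$ and

$$\Gamma(\omega,X)=\mu_t(\omega)+Z_t(\omega)\,\mathrm I(\omega)^{-1}\int_0^tH_s(\omega)^\top\big[dX_s-F(\vartheta)\mu_s(\omega)\,ds\big].$$

Let $m^M=m^\star$ if $m^\star$ is defined and $|m^\star-\check m|\le M\varepsilon$. Otherwise let $m^M=\check m$.

**Theorem 2.** *Let $\mathscr A$ and $\mathscr B_1$–$\mathscr B_3$ hold, and let $k\ge3$. Then*

$$\lim_{\nu\to0}\liminf_{\varepsilon\to0}\frac{R_\nu(\varepsilon,t)}{\varepsilon^2}=\lim_{\nu\to0}\limsup_{\varepsilon\to0}\frac{R_\nu(\varepsilon,t)}{\varepsilon^2}=\mathbf EQ(\vartheta_0,Y_0)-Q^\circ(\vartheta_0)<\infty .$$

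*The filters $m^M$ approach this value as $M\to\infty$.*

*Proof.* Write $\omega=(\vartheta,Y_0)$ and $\mu_t=\mu_t(\omega)$. For known $\vartheta$, the conditional covariance of $Y_0$ given $X^t$ is $(D^{-1}+\varepsilon^{-2}\mathrm I^\circ)^{-1}$. Hence, uniformly in $\vartheta$ and $\bar m$,

$$\mathbf E_\vartheta|\bar m-m(\vartheta,t)|^2=\mathbf E_\vartheta|\bar m-\mu_t|^2-\varepsilon^2Q^\circ(\vartheta)+o(\varepsilon^2).$$

It is therefore enough to study the estimation of $\mu_t$.

*Lower bound.* Give $\vartheta$ a smooth prior supported in $\mathbb K$, and reveal $\tilde Y=Y_0+\nu\chi$. Here $\chi$ is an independent vector with a fixed smooth compactly supported density. Choose both densities with finite Fisher information. Given $\tilde Y$, the vector $\omega$ has a prior of the same kind.

Let $\Delta$ be the gradient in $\omega$ of the logarithm of this prior times the likelihood. As in [10, Theorem 3], integration by parts in $\omega$ gives

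$$\mathbf E[(\bar m-\mu_t)\Delta^\top|\tilde Y]=\mathbf E[\partial_\omega\mu_t|\tilde Y].$$

The derivatives of $\mu_s$ are affine in $X$, and given $\omega$ the process $\varepsilon^{-1}(X-x(\omega))$ is centred Gaussian with a law free of $\varepsilon$. So the right side equals $\bar Z$, and $\mathbf E[\Delta\Delta^\top|\tilde Y]=\varepsilon^{-2}\bar{\mathrm I}+O(1)$. The bars denote the conditional means of $Z_t$ and $\mathrm I$. The matrix Cauchy–Schwarz inequality yields

$$\varepsilon^{-2}\mathbf E\big[|\bar m-\mu_t|^2\,\big|\,\tilde Y\big]\ge\operatorname{tr}\big(\bar Z(\bar{\mathrm I}+O(\varepsilon^2))^{-1}\bar Z^\top\big).$$

As $\nu\to0$, the pair $(\bar Z,\bar{\mathrm I})$ converges almost surely to the value of $(Z_t,\mathrm I)$ at $(\vartheta_0,Y_0)$. Fatou's lemma, applied first in $\varepsilon$ and then in $\nu$, gives the lower bound $\mathbf EQ(\vartheta_0,Y_0)$. This number is finite by Theorem 1.

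*Upper bound.* Construct the MDE on a fixed small ball, and let $\varepsilon\to0$, $\vartheta\to\vartheta_0$ along any sequence. By (4), (6) and $\mathscr B_3$, we have $\check\omega-\omega=O_P(\varepsilon)$. The derivative of $\Gamma$ in its first argument at $(\omega,x(\omega))$ is $Z_t-Z_t\mathrm I^{-1}\mathrm I=0$. Consequently

$$\varepsilon^{-1}(m^\star-\mu_t)=Z_t\mathrm I^{-1}\int_0^tH_s^\top d\bar W_s+o_P(1),$$

where $\bar W$ is the innovation Wiener process given $Y_0$. The right side converges in law to a vector with second moment $\mathbf EQ(\vartheta_0,Y_0)$.

By Remark 1 and Jensen's inequality, $\varepsilon^{-1}|\check m-\mu_t|$ has bounded moments of order $5/2$. So for fixed $M$ the variables $\varepsilon^{-2}|m^M-\mu_t|^2$ are uniformly integrable. In the upper limit, the event $m^M=m^\star$ contributes at most $\mathbf EQ(\vartheta_0,Y_0)$ to their expectation.

By Hölder's inequality, the complementary event contributes at most $C\,\mathbf P(m^M\ne m^\star)^{1/5}$. Its upper limit tends to zero as $M\to\infty$, because $\varepsilon^{-1}(m^\star-\check m)$ is bounded in probability. ∎

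**Remark 2.** In the scalar model of [7], the $\vartheta$-components of $Z_s$ and $H_s$ are proportional to $y$. Hence $Q(\vartheta_0,y)$ is the same for all $y\ne0$, and Theorem 2 gives a sharp bound from which the initial value has disappeared.

### 2.2 Arbitrary eigenvalues

We now drop $\mathscr B_1$–$\mathscr B_3$ and keep $t=\tau$ fixed. For $\omega=(\vartheta,y)$ put

$$G(\omega)=e^{A(\vartheta)t}y,\qquad \Pi(\omega)=\big(F(\vartheta)A(\vartheta)^ly\big)_{l=0}^{2n-1}\in\mathbb R^N .$$

By (5), $\mathbf E_\vartheta|m(\vartheta,t)-G(\vartheta,Y_0)|^2\le C\varepsilon^2$.

The difference of two functions $F(\vartheta)e^{A(\vartheta)s}y$ solves the linear equation of order $2n$ given by the product of the two characteristic polynomials. Its initial data are $\Pi(\omega)-\Pi(\tilde\omega)$, and the coefficients of the equation range over a compact set. Therefore the $L_2$-norms of this difference and of its primitive are both of exact order $|\Pi(\omega)-\Pi(\tilde\omega)|$. In particular, (4) gives

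$$|\Pi(\check\omega)-\Pi(\vartheta,Y_0)|\le C\varepsilon\eta .\tag{12}$$

For a filter $\bar m$, let $\ell(\omega)=\mathbf E_\vartheta(|\bar m-G(\omega)|^2\,|\,Y_0=y)$. Then

$$|\Pi(\omega)-\Pi(\tilde\omega)|\le2\varepsilon\quad\Longrightarrow\quad \ell(\omega)+\ell(\tilde\omega)\ge c\,|G(\omega)-G(\tilde\omega)|^2 .\tag{13}$$

To see this, drive both systems by the same $V$. The Kullback–Leibler divergence $K$ between the two laws of $X^t$ is at most $(2\varepsilon^2)^{-1}\mathbf E\|FY-\tilde F\tilde Y\|^2\le C$. Then (13) follows from the inequality $\int\min(d\mathbf P,d\tilde{\mathbf P})\ge\frac12e^{-K}$; see [16, Lemma 2.6].

#### 2.2.1 Existence of a rational exponent

Rational exponents of geometric origin are familiar from singular Bayesian models [17]. We use the theory of globally subanalytic sets and functions, which we call *definable*. The following facts are taken from [3], [11].

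- Analytic functions restricted to compact balls are definable. Definability is preserved by algebraic operations, inequalities, Boolean operations and quantifiers, hence by suprema and infima.
- A definable family of non-empty sets admits a definable choice of points.
- In a definable family of subsets of the line, each set consists of a bounded number of points and intervals. A definable set of positive Lebesgue measure has interior points.
- If $f(a,\varepsilon)>0$ is definable, then $f(a,\varepsilon)\sim c(a)\varepsilon^{r(a)}$ as $\varepsilon\to0$. Here $c(a)>0$, and $r(a)$ takes finitely many values, all rational.

Integrals of definable functions need not be definable. The next lemma provides a substitute.

**Lemma 2.** *Let $f(a,x)\in[0,1]$ be definable, where $x\in[0,1]^l$. There is a definable $f^*(a)\ge0$ such that, for all $0<\sigma\le e^{-2}$,*

$$f^*(a)+\sigma\le\int f(a,x)\,dx+\sigma\le\big(f^*(a)+\sigma\big)\ln^l(1/\sigma).$$

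*Proof.* Let $l=1$. The length $\Lambda(a,v)$ of the set $\{x:f(a,x)\ge v\}$ is definable, since this set consists of a bounded number of points and intervals. Put $f^*(a)=\sup_{0<v\le1}v\Lambda(a,v)\in[0,1]$. Then

$$f^*\le\int f\,dx=\int_0^1\Lambda(a,v)\,dv\le\sigma+f^*\ln(1/\sigma).$$

This proves the case $l=1$. For general $l$, integrate one variable at a time. ∎

**Theorem 3.** *Let $\mathscr A$ hold, let $A$ and $F$ be real analytic, and fix $t>0$. For every $\vartheta_0$ in an open dense subset of $\Theta$ there is a rational $\rho\in[0,2]$ such that, for all sufficiently small $\nu$,*

$$R_\nu(\varepsilon,t)+\varepsilon^2=\varepsilon^{\rho+o(1)},\qquad\varepsilon\to0 .$$

*Proof.* Fix a closed ball $\mathbb K_0\subset\Theta$ and construct the MDE on it. It suffices to find an open subset of $\mathbb K_0$ on which the assertion holds. For a ball $\mathbb K\subset\mathbb K_0$, denote the minimax risk over $\mathbb K$ by $R(\mathbb K)$. Put $L=\ln(1/\varepsilon)$.

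*Reduction to a finite-dimensional problem.* For $u\in\mathbb R^N$ and $w\in\mathbb R^n$ define

$$\Omega_u=\{\omega:\ \vartheta\in\mathbb K,\ |y|\le1,\ |\Pi(\omega)-u|\le\varepsilon\},\qquad T(u,w)=\int_{\Omega_u}|G(\omega)-w|^2d\omega,$$

$$\mathcal R(\mathbb K)=\varepsilon^{-N}\int\inf_wT(u,w)\,du .$$

Both $u$ and $w$ may be restricted to fixed bounded sets.

Integrate (13) over $\omega,\tilde\omega\in\Omega_u$ and divide by the volume of $\Omega_u$. This gives $\int_{\Omega_u}\ell\,d\omega\ge c\inf_wT(u,w)$, which is also true if the volume is zero. Now integrate over $u$. The density of $Y_0$ is bounded below on the unit ball, so

$$R(\mathbb K)+\varepsilon^2\ge c\,\mathcal R(\mathbb K).\tag{14}$$

Conversely, for a measurable function $\psi(u)$ with values in the bounded set of $w$'s, put

$$\mathcal R_\psi(\vartheta)=\varepsilon^{-N}\int_{|y|\le1}\int_{|u-\Pi(\vartheta,y)|\le\varepsilon}|\psi(u)-G(\vartheta,y)|^2\,du\,dy .$$

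Let $\bar m$ be $L$ times the mean of $\psi$ over the ball of radius $\varepsilon/2$ centred at $\Pi(\check\omega)/L$.

Recall that $\Pi$ and $G$ are linear in $y$, and put $y=Y_0/L$. Outside an event of probability $Ce^{-cL^2}$ we have $|y|\le1$, and by (12) the averaging ball lies within distance $\varepsilon$ of $\Pi(\vartheta,y)$. The exceptional event contributes $O(\varepsilon^2)$ to the risk. The density of $y$ is at most $CL^n$, so Jensen's inequality gives

$$\mathbf E_\vartheta|\bar m-m(\vartheta,t)|^2\le CL^{n+2}\,\mathcal R_\psi(\vartheta)+C\varepsilon^2 .\tag{15}$$

*The exponent of the average risk.* Write $P\approx Q$ if $L^{-C}\le P/Q\le L^C$ for small $\varepsilon$, uniformly in the other variables. We use Lemma 2, after rescaling, with $\sigma=\varepsilon^{N+2}$. The centre and radius of $\mathbb K$ are treated as parameters, as is $\varepsilon$.

There is a definable $T^*$ with $T+\sigma\approx T^*+\sigma$. Choose a definable $\psi$ such that $T^*(u,\psi(u))\le\inf_wT^*(u,w)+\sigma$. Then

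$$\int_{\mathbb K}\mathcal R_\psi(\vartheta)\,d\vartheta+\varepsilon^2=\varepsilon^{-N}\int T(u,\psi(u))\,du+\varepsilon^2\approx\mathcal R(\mathbb K)+\varepsilon^2.\tag{16}$$

By Lemma 2 again, the left side is $\approx$ a positive definable function of $(\mathbb K,\varepsilon)$. Hence, for each $\mathbb K$, the quantities in (16) equal $\varepsilon^{\rho(\mathbb K)}$ up to powers of $L$. The exponent $\rho(\mathbb K)$ takes finitely many values, all rational and in $[0,2]$.

*Passage to the minimax risk.* Fix a ball $\mathbb K$ for which $\rho=\rho(\mathbb K)$ is maximal, together with its function $\psi$. By Lemma 2,

$$\mathcal R_\psi(\vartheta)+\varepsilon^2\approx f(\vartheta,\varepsilon)\sim c(\vartheta)\varepsilon^{r(\vartheta)}$$

with $f$ definable. By (16), $\int_{\mathbb K}f\,d\vartheta\le L^C\varepsilon^\rho$ for small $\varepsilon$. Fatou's lemma then shows that $r(\vartheta)\ge\rho$ almost everywhere on $\mathbb K$. So for some integer $M$ the definable set

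$$\{\vartheta\in\mathbb K:\ f(\vartheta,\varepsilon)\le M\varepsilon^\rho\ \text{ for all }\varepsilon<1/M\}$$

has positive measure, and therefore contains a ball $\mathbb K'$.

For every ball $\mathbb K''\subset\mathbb K'$, inequality (15) gives $R(\mathbb K'')+\varepsilon^2\le\varepsilon^{\rho+o(1)}$. The reverse inequality follows from (14), because $\rho(\mathbb K'')\le\rho$. Thus the assertion holds at every interior point of $\mathbb K'$. ∎

#### 2.2.2 Systems with a prescribed exponent

The exponents $2$ and $0$ occur in Example 1. Let $\rho=r/q\in(0,2)$, where $r,q$ are positive integers.

The parameter is $\vartheta=(\theta_0,\dots,\theta_{q-1})$, where $\theta_0>0$ is a scalar and $\theta_s\in(\mathbb R^r)^{\otimes s}$. We set $\theta_q=0$. The state consists of components $\alpha\in\mathbb R^r$ and $\beta,\chi\in\mathbb R$ with zero drift, and of components $p_s\in(\mathbb R^r)^{\otimes s}$, $0\le s\le q$, with drifts

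$$\theta_0\chi\quad(s=0),\qquad\theta_{s-1}\otimes\alpha-\beta\theta_s\quad(1\le s\le q).$$

The matrix $F$ selects all coordinates except $\chi$, and $B$ and $D$ are identity matrices. Thus $A$ is linear in $\vartheta$, and only one coordinate is not observed directly. The system is observable because $\theta_0>0$.

**Theorem 4.** *For this system, every $t>0$ and every closed ball $\{|\vartheta-\vartheta_0|\le\nu\}\subset\Theta$,*

$$R_\nu(\varepsilon,t)\asymp\varepsilon^{r/q},\qquad\varepsilon\to0 .$$

*The filter $\check m$ attains this order, and its error is $O(\varepsilon)$ in probability.*

*Proof.* In the proof $\alpha,\beta,\chi,p_s$ denote initial values. Since $A^2=0$, the vector $\Pi$ consists of the initial values and slopes of the observed coordinates. By (12) all of them are estimated within $C\varepsilon\eta$.

Put $h=\check\vartheta-\vartheta$ and $h_q=0$. Since $\check\vartheta$ is bounded and $\check\theta_0\ge c$, we obtain

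$$|\alpha|\,|h_{s-1}|\le|\beta|\,|h_s|+C\varepsilon\eta\quad(1\le s\le q),\qquad|\check\chi-\chi|\le C(\varepsilon\eta+|\chi|\,|h_0|).$$

The first inequalities give $|\alpha|^q|h_0|\le C\varepsilon\eta(1+|Y_0|)^{q-1}$. Also $|h_0|\le C$. Therefore

$$|\check m-G(\vartheta,Y_0)|\le C\varepsilon\eta+C\eta(1+|Y_0|)^q\min(1,\varepsilon|\alpha|^{-q}).$$

This is $O(\varepsilon)$ in probability. Its mean square is at most

$$C\varepsilon^2+C\int_{\mathbb R^r}\min(1,\varepsilon^2|\alpha|^{-2q})\,d\alpha\le C\varepsilon^{r/q},$$

where the integral converges because $r<2q$.

For the lower bound, consider the set of $\omega$ with

$$|\vartheta-\vartheta_0|\le\nu/2,\qquad|\alpha|\le\varepsilon^{1/q},\qquad\beta,\chi\in[1,2],\qquad|p_s|\le1 .$$

Its volume is of order $\varepsilon^{r/q}$. Put $c_0=\min(1,\nu/(2\sqrt q))$ and define $\tilde\omega$ by

$$\tilde\theta_s=\theta_s+c_0\,\alpha^{\otimes s}/\beta^s\quad(0\le s<q),\qquad\tilde\chi=\chi\,\theta_0/(\theta_0+c_0),$$

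leaving the other coordinates unchanged. Then $|\tilde\vartheta-\vartheta_0|\le\nu$. The map $\omega\mapsto\tilde\omega$ is injective, and its Jacobian $\theta_0/(\theta_0+c_0)$ is bounded below.

The only part of $\Pi$ that changes is the slope of $p_q$. It changes by $c_0\alpha^{\otimes q}/\beta^{q-1}$, whose norm is at most $\varepsilon$. On the other hand, $|G(\omega)-G(\tilde\omega)|\ge|\chi-\tilde\chi|\ge c$. By (13), $\ell(\omega)+\ell(\tilde\omega)\ge c$ for every filter.

Integrate this inequality over the chosen set. The density of $Y_0$ is bounded below on the set and on its image, so $\sup_\vartheta\mathbf E_\vartheta|\bar m-G(\vartheta,Y_0)|^2\ge c\varepsilon^{r/q}$. As $r/q<2$, the same order of lower bound holds for $R_\nu$. ∎

## 3 Discussion

In the scalar model, a small initial value reduces the information about $\vartheta$ and the sensitivity of the filter to $\vartheta$ in the same proportion. In higher dimensions the information may come from some modes while the sensitivity belongs to another. The mean square error can then be governed by the rare initial values for which the informative modes almost vanish. Convergence in distribution does not detect this effect, and Theorems 1 and 4 show that no choice of preliminary estimator removes it.

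Theorems 1–3 concern generic points. They do not describe neighbourhoods of the exceptional parameter values at which ranks drop or eigenvalues collide. We have not computed the constants for $k=1,2$, or the behaviour in time when $\kappa=0$. The filters used here involve a minimization for each $t$, and it remains open whether filters in the recurrent form of [7] attain the same bounds.
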